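# The Exact Asymptotic Regret of Locally Private Distributed Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li proved an $O(\sqrt T)$ bound on the first-order regret of a private distributed mirror descent algorithm. We determine how small the coefficient of $\sqrt T$ can be under local $\epsilon$-differential privacy, where each cost is reported once and decisions are computed from the reports. The constraint set is any convex body, the gradients lie in any symmetric convex body, and the costs are smooth and possibly nonconvex. The nodes know the horizon and share a public random seed. On the complete graph, the minimax regret divided by $\sqrt T$ converges as $T\to\infty$, for every $\epsilon$ and every number of nodes. The limit is the least height of a concave function satisfying a differential inequality, and mirror descent approaches it. On time-varying digraphs the same constant is a lower bound. Our upper bound exceeds it by a delay term, whose order is necessary on the worst networks and whose relative effect vanishes as $\epsilon\to0$.

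**Keywords:** nonconvex costs, local differential privacy, distributed online optimization, mirror descent, minimax regret.

## 1. Introduction

In distributed online optimization, the nodes of a network receive changing costs and try to make good decisions for their sum. For nonconvex costs, Lu and Wang [2] measured performance by the accumulated violation of the first-order optimality condition. Zhou and Li [1] added Laplace noise to the states of distributed mirror descent and proved that this regret remains $O(\sqrt T)$. In dimension $d$, their coefficient contains a term proportional to $d^2/\epsilon^2$. They also recommend fitting the mirror map to the constraint set. We ask what the best mirror map and the best noise can achieve together, and whether another method can do better.

Without privacy, a suitable regularizer is optimal up to logarithmic or constant factors in general geometries [3, 4]. Exact constants for prediction with experts are described by Gaussian limits and differential equations [5, 6]. Under local privacy, optimal orders are known for stochastic convex optimization in $\ell_p$ geometries [7, 8], and the optimal unbiased mean estimator is known for the Euclidean ball [9]. With a trusted curator, Talwar et al. [10] bounded the error of private mirror descent by the Gaussian width of the constraint set. Nearly optimal dependence on the network is known for convex costs [11], also with compressed messages [12]. We know of no earlier exact regret constant under local privacy for general geometries.

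The contributions are as follows.

- We define a constant $W_N$ from the constraint set, the gradient set, the privacy level and the number $N$ of nodes. On the complete graph, the minimax regret of locally private algorithms is $(W_N+o(1))\sqrt T$ (Theorems 2 and 3).
- For the worst $B$-strongly connected networks, we determine the asymptotic coefficient up to a universal factor (Theorem 4).
- We compute $W_N$ in closed form for an interval. For $\epsilon\le1$, we estimate the single-node constant within universal factors for Euclidean gradient bounds and for the simplex with coordinatewise bounds.
- We show that the algorithm of [1] has a coefficient of order at least $\sqrt{dN}/\epsilon$ for every mirror map, when $N\ge2$ and the diameter and gradient bound are one (Proposition 4).

Several ideas are borrowed. Choosing the estimator to minimize the stability term of mirror descent is exploration by optimization [13]. Deriving a differential relation for the normalized value of a game with incomplete information follows Mertens and Zamir [14] and De Meyer [15]. Our adversary releases information at the rate of Kyle's insider [16], and we bound the estimation error by the van Trees inequality [17]. The new step turns the dual solution of the private estimation problem into costs whose first-order regret matches the stability term with no loss in the constant.

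Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves privacy and the upper and lower bounds. Section 5 treats examples, and Section 6 concludes.

*Notations.* $\|\cdot\|$ is the Euclidean norm, and $\|y\|_H^2=y^THy$. A convex body is a compact convex set with nonempty interior. For $\mathbf g=(g^1,\dots,g^N)$, put $\bar g=\sum_jg^j$. We write $\varrho=\tanh(\epsilon/2)$. To round a point to a finite set means to replace it by a random element of that set with the same mean.

## 2. Preliminaries and Problem Description

### 2.1. Graph theory

In round $t$, the nodes $1,\dots,N$ forward messages along the edges of a digraph $G(t)$. Message sizes are unrestricted. The network has *flooding time* at most $\tau$ if a message created in any round $s$ can reach every node before round $s+\tau$ begins. The complete graph has $\tau=1$.

The network is $B$-strongly connected if the union of the graphs over each window $\{(k-1)B+1,\dots,kB\}$ is strongly connected. Each window then informs at least one new node until all are informed, so $\tau=NB$ is valid.

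### 2.2. Problem description

**Assumption 1.** The sets $\Omega,K\subset\mathbb R^d$ are convex bodies, and $K=-K$.

**Assumption 2.** The costs $f_t^j:\mathbb R^d\to\mathbb R$ are fixed before play. Their gradients are $\beta$-Lipschitz for a given $\beta>0$, and $\nabla f_t^j(\Omega)\subset K$.

Both assumptions hold throughout. In [1], $K$ is a Euclidean ball. In round $t$, node $i$ chooses $x_t^i\in\Omega$, receives $f_t^i$, creates a report $q_t^i$, and forwards reports. As in [1], its regret is

$$
R_T^i=\max_{u\in\Omega}\ \mathbb E\sum_{t=1}^T\sum_{j=1}^N\langle\nabla f_t^j(x_t^i),x_t^i-u\rangle .
$$

A channel $M$ is *$\epsilon$-private* if $M(A\mid a)\le e^\epsilon M(A\mid a')$ for all events $A$ and inputs $a,a'$. We allow $0<\epsilon\le\infty$, where $\epsilon=\infty$ imposes no restriction.

**Definition 1.** Let $Q_{<t}$ consist of a public random seed and all reports made before round $t$. An algorithm is *locally $\epsilon$-private* if, given $Q_{<t}$, the reports $q_t^j$ are generated independently by $\epsilon$-private channels with inputs $f_t^j$, and the decisions $x_t^i$ are randomized functions of $Q_{<t}$.

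On a network, a node may use only the seed and the reports that have reached it. Let $R_T^*$ be the infimum, over such algorithms, of the supremum of $\max_iR_T^i$ over all costs. Algorithms may depend on $T$. Limits in $T$ keep all other parameters fixed.

**Remark 1.** Definition 1 excludes algorithms whose messages reuse raw information about old costs, such as tree aggregation. The algorithm of [1] evaluates gradients at an unpublished state, so it is also outside this class. We treat it separately in Proposition 4.

## 3. Algorithm Design

We first consider a single round.

**Definition 2.** A *protocol* on $A\subset\mathbb R^d$ takes an input $\mathbf g\in A^N$. It draws a public coin with finitely many values. Given the coin, it passes the $g^j$ independently through $\epsilon$-private channels with finitely many outputs. It then decodes the coin and the outputs into a vector $Y(\mathbf g)\in\mathbb R^d$. It is *unbiased* if $\mathbb EY(\mathbf g)=\bar g$ for all inputs. For positive definite $H$, put

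$$
\kappa_N(H)=\inf_{Y\text{ unbiased on }K}\ \sup_{\mathbf g\in K^N}\mathbb E\|Y(\mathbf g)\|_H^2,
\qquad
\kappa_\circ(H)=\max_{g\in K}\|g\|_H^2 .
$$

If $A$ is finite, every function $A^N\to\mathbb R^d$ is the mean of some protocol. Indeed, the randomized response matrix on $A$ is invertible, and so is its $N$th tensor power. Rounding to the vertices of a cube containing $K$ therefore shows that $\kappa_N$ is finite. For $N=1$ and $\epsilon=\infty$, Jensen's inequality and approximation of $K$ by polytopes give $\kappa_1=\kappa_\circ$.

Call a positive function on positive definite matrices a *gauge* if it is monotone and homogeneous of degree one. Both $\kappa_N$ and $\kappa_\circ$ are gauges.

**Definition 3.** A function $v$, of class $C^3$ near $\Omega$, is *admissible* for a gauge $\kappa$ if $\nabla^2v\prec0$ on $\Omega$ and

$$
\kappa\big(H_v(x)\big)\le v(x)\quad\text{for all }x\in\Omega,\qquad\text{where } H_v=(-\nabla^2v)^{-1}. \tag{1}
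$$

Let $W[\kappa]$ be the infimum of $\max_\Omega v$ over admissible $v$. Put $W_N=W[\kappa_N]$ and $W_\circ=W[\kappa_\circ]$.

These numbers are finite, since $C-\|x\|^2/2$ is admissible for large $C$.

To account for delay, put $D=\tau-1$ and

$$
\kappa^\tau=\big(\sqrt{\kappa_N}+N\sqrt{2D\kappa_\circ}\big)^2 .
$$

Take a function admissible for $\kappa^\tau$, multiply it by any number greater than one, and call the result $v$. Define

$$
\gamma(x)=N\sqrt{\kappa_\circ(H_v(x))},\qquad \mu(x)=\sqrt{v(x)}-\sqrt{2D}\,\gamma(x).
$$

Then $\sqrt{\kappa_N(H_v(x))}<\mu(x)$. Hence each $x\in\Omega$ has an unbiased protocol $Y_x$ with

$$
\sup_{\mathbf g}\mathbb E\|Y_x(\mathbf g)\|_{H_v(x)}^2<\mu(x)^2. \tag{2}
$$

A protocol satisfying (2) at one point satisfies it nearby. By compactness, we can choose $Y_x$ measurably from a finite family. All outputs are then uniformly bounded.

**Algorithm 1** (mirror descent in dual averaging form, with mirror map $-v$).

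1. Set $S_0=0$ and $s_t=T+1-t$. Whenever $S_t$ is known, define
$$y_t=\arg\max_{x\in\Omega}\{\langle S_t,x\rangle+\sqrt{s_t}\,v(x)\}.$$
2. In round $t$, every node plays $x_t=y_{\max(t-\tau,0)}$.
3. Node $j$ passes $g_t^j=\nabla f_t^j(x_t)$ through its channel in the protocol $Y_{x_t}$, using a fresh public coin. It floods the output as its report.
4. When the reports of round $t$ have arrived, each node decodes them into $Y_t$ and sets $S_t=S_{t-1}-Y_t$.

**Remark 2.** The noise changes with the decision. It is shaped to be small in the directions in which the mirror step is sensitive. We make no claim about the cost of computing a nearly optimal $v$.

## 4. Algorithm Analyses

### 4.1. Differential privacy analysis

**Theorem 1.** Algorithm 1 is locally $\epsilon$-private. Changing one cost changes the probability of any event about all messages and decisions by a factor of at most $e^\epsilon$. Changing all costs of one node changes it by a factor of at most $e^{T\epsilon}$.

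*Proof.* The point $x_t$ and the channels of round $t$ are determined by $Q_{<t}$. The cost $f_t^j$ enters only as the input of one $\epsilon$-private channel. Thus each changed cost alters one factor in the probability of the reports, by at most $e^\epsilon$. Forwarded messages and decisions are functions of the reports and the seed. ∎

This includes both the per-round and the whole-horizon guarantee of [1, Theorem 1].

### 4.2. Regret analysis

**Lemma 1.** The quantity $W[\kappa]$ is monotone in $\kappa$. Moreover, $W[c^2\kappa]=cW[\kappa]$ for $c>0$, and $W[\kappa+\kappa']\le W[\kappa]+W[\kappa']$.

*Proof.* Monotonicity is immediate. The function $v$ is admissible for $\kappa$ exactly when $cv$ is admissible for $c^2\kappa$. The last claim follows from $H_{v+v'}\preceq H_v$ and $H_{v+v'}\preceq H_{v'}$. ∎

For a function $v$ admissible for some gauge, put

$$
\Phi(S,s)=\max_{x\in\Omega}\{\langle S,x\rangle+\sqrt s\,v(x)\}.
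$$

**Lemma 2.** Let $x$ and $x'$ attain $\Phi(S,s)$ and $\Phi(S+Z,s')$, where $\|Z\|\le L$ and $1\le s'\le s\le s'+L$. Put $H=H_v(x)$. Then

$$
\|x'-x\|_{H^{-1}}\le\frac{\|Z\|_H}{\sqrt s}+O(1/s), \tag{3}
$$

$$
\Phi(S+Z,s')\le\Phi(S,s)+\langle Z,x\rangle+\frac{\|Z\|_H^2-(s-s')v(x)}{2\sqrt s}+O(1/s). \tag{4}
$$

The implied constants depend only on $v$, $\Omega$ and $L$.

*Proof.* Let $h=x'-x$. Adding the two first-order optimality conditions gives

$$
\sqrt s\,\langle\nabla v(x)-\nabla v(x'),h\rangle\le\langle Z-(\sqrt s-\sqrt{s'})\nabla v(x'),h\rangle .
$$

Strong concavity yields $\|h\|=O(s^{-1/2})$. The left side equals $\sqrt s\,(\|h\|_{H^{-1}}^2+O(\|h\|^3))$, and $\sqrt s-\sqrt{s'}=O(s^{-1/2})$. Dividing by $\sqrt s\,\|h\|_{H^{-1}}$ when $h\ne0$ proves (3).

By Taylor's formula and the optimality of $x$,

$$
\Phi(S+Z,s')\le\Phi(S,s)+\langle Z,x+h\rangle-\tfrac{\sqrt s}{2}\|h\|_{H^{-1}}^2-(\sqrt s-\sqrt{s'})v(x')+O(1/s).
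$$

We have $\langle Z,h\rangle-\frac{\sqrt s}2\|h\|_{H^{-1}}^2\le\|Z\|_H^2/(2\sqrt s)$. Also $\sqrt s-\sqrt{s'}\ge(s-s')/(2\sqrt s)$ and $0<v(x')=v(x)+O(s^{-1/2})$. These facts give (4). ∎

**Theorem 2.** On a network with flooding time at most $\tau$, Algorithm 1 satisfies

$$
R_T^i\le\sqrt{T+1}\,\max_\Omega v+O(\log(T+1)),
$$

where the implied constant does not depend on $T$ or on the costs. Consequently,

$$
\limsup_{T\to\infty}\frac{R_T^*}{\sqrt T}\le\Big(W_N^{2/3}+\big(N\sqrt{2(\tau-1)}\,W_\circ\big)^{2/3}\Big)^{3/2}. \tag{5}
$$

*Proof.* Fix $t$. Put $k=\max(t-\tau,0)$ and $s=s_t$, and evaluate $H=H_v$, $\mu$, $\gamma$ and $v$ at $x_t=y_k$. These four functions are Lipschitz on $\Omega$. By (3), every $y_l$ with $\max(t-2\tau,0)\le l\le t$ is within $O(s^{-1/2})$ of $x_t$.

Condition on the coins and reports of the first $k$ rounds. This determines $x_l$ and $\bar g_l$ for all $l\le t$. The estimates $Y_{k+1},\dots,Y_t$ are then independent with means $\bar g_l$, and $\|\bar g_l\|_H\le\gamma$. By (2), their second moments in $\|\cdot\|_H$ are at most $\mu^2+O(s^{-1/2})$.

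The difference $S_{t-1}-S_k$ has at most $D$ terms. Its conditional expected $H$-norm is therefore at most $D\gamma+\sqrt D\mu+O(s^{-1/2})$. By (3),

$$
\mathbb E\langle\bar g_t,x_t-y_{t-1}\rangle\le\mathbb E\,\frac{D\gamma^2+\sqrt D\,\gamma\mu}{\sqrt s}+O(1/s).
$$

Write $\Phi_t=\Phi(S_t,s_t)$. By (4) and unbiasedness,

$$
\mathbb E\langle\bar g_t,y_{t-1}\rangle\le\mathbb E[\Phi_{t-1}-\Phi_t]+\mathbb E\,\frac{\mu^2-v}{2\sqrt s}+O(1/s).
$$

Since $\mu^2+2\sqrt D\gamma\mu+2D\gamma^2\le(\mu+\sqrt{2D}\gamma)^2=v$, the sum of these inequalities gives

$$
\mathbb E\langle\bar g_t,x_t\rangle\le\mathbb E[\Phi_{t-1}-\Phi_t]+O(1/s_t).
$$

Sum over $t$. We have $\Phi_0=\sqrt{T+1}\max_\Omega v$, and $\mathbb E\Phi_T\ge-\sum_t\mathbb E\langle\bar g_t,u\rangle$ for every $u\in\Omega$. This proves the first claim, so the upper limit in (5) is at most $W[\kappa^\tau]$.

If $D=0$, then $W[\kappa^\tau]=W_N$. Otherwise, $\kappa^\tau\le\kappa_N/p+2DN^2\kappa_\circ/(1-p)$ for $0<p<1$. Lemma 1 gives

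$$
W[\kappa^\tau]\le\frac{W_N}{\sqrt p}+\frac{N\sqrt{2D}\,W_\circ}{\sqrt{1-p}},
$$

and minimizing over $p$ proves (5). ∎

### 4.3. Lower bound analysis

We show that the value of the problem itself yields an admissible function. The first lemma is the dual of Definition 2.

**Lemma 3.** Let $H\succ0$ and $0<k<\kappa_N(H)$. There are a finitely supported law $P$ on $(\operatorname{int}K)^N$ and a function $\psi(\mathbf g)\in\mathbb R^d$ with the following properties under $P$.

1. $\mathbb E\bar g=0$ and $\mathbb E\psi=0$.
2. The matrix $\Gamma=\mathbb E[H^{1/2}\bar g\,\psi^T]$ is symmetric and positive semidefinite.
3. If $O$ is obtained by passing the $g^j$ independently through any $\epsilon$-private channels, then
$$
\mathbb E\big\|\mathbb E[\psi\mid O]\big\|^2\le2\operatorname{tr}\Gamma-k. \tag{6}
$$

*Proof.* Choose $r\in(0,1)$ so that $k'=(1-r)^2\kappa_N(H)\ge(1+r)k$. Take a finite symmetric set $A\subset\operatorname{int}K$ whose convex hull contains $(1-r)K$. An unbiased protocol on $A$ gives one on $K$: round each $(1-r)g^j$ independently to $A$, and divide the output by $1-r$. Hence every unbiased protocol on $A$ has $\max_{\mathbf g}\mathbb E\|Y(\mathbf g)\|_H^2\ge k'$.

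Consider all arrays $(m_{\mathbf g},e_{\mathbf g})_{\mathbf g\in A^N}$ such that some protocol on $A$, possibly biased, satisfies

$$
m_{\mathbf g}\ge\mathbb E\|Y(\mathbf g)\|_H^2,\qquad e_{\mathbf g}=H^{1/2}(\mathbb EY(\mathbf g)-\bar g).
$$

This set is convex, because the public coin can mix protocols. It is disjoint from the convex set $\{(m,0):\max_{\mathbf g}m_{\mathbf g}<k'\}$. Separation gives $P_{\mathbf g}\ge0$ and $\lambda_{\mathbf g}\in\mathbb R^d$, not all zero, such that every protocol satisfies

$$
\sum_{\mathbf g}P_{\mathbf g}\,\mathbb E\|Y(\mathbf g)\|_H^2-2\sum_{\mathbf g}\langle\lambda_{\mathbf g},e_{\mathbf g}\rangle\ge k'\sum_{\mathbf g}P_{\mathbf g}. \tag{7}
$$

Every array $e$ is attainable, so $P=0$ would force $\lambda=0$. We may thus normalize $P$ to be a probability distribution.

Average (7) with the same inequality for the protocol $-Y(-\mathbf g)$. This makes $P$ even and $\lambda$ odd. Next, add $r$ times the uniform distribution to $P$, and divide $P$ and $\lambda$ by $1+r$. Now $P$ has full support, and (7) holds with right side $k$. Put $\psi(\mathbf g)=\lambda_{\mathbf g}/P_{\mathbf g}$. Property 1 follows by symmetry.

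For channels with finitely many outputs, substituting $Y=H^{-1/2}\mathbb E[\psi\mid O]$ in (7) gives (6). For general channels, the posterior depends on each output only through its normalized likelihood vector on $A$. Quantize these vectors separately by increasingly fine finite partitions. Quantization preserves privacy, and martingale convergence gives (6).

Finally, by polar decomposition, an orthogonal transformation of $\psi$ makes $\Gamma$ symmetric and positive semidefinite. This preserves the left side of (6) and does not decrease $\operatorname{tr}\Gamma$. ∎

A *prior* is a joint law of a comparator $u\in\Omega$ and an array of convex quadratic costs satisfying Assumption 2. For $x\in\Omega$, define

$$
V_T(x)=\sup_{\text{priors with }\mathbb Eu=x}\ \inf_{\text{algorithms}}\ \mathbb E\sum_{t,j}\langle\nabla f_t^j(x_t^1),x_t^1-u\rangle,
$$

where the infimum is over locally $\epsilon$-private algorithms on the complete graph. For every network, $0\le V_T\le R_T^*$. Mixing priors shows that $V_T$ is concave. Therefore

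$$
v_0(x)=\liminf_{T\to\infty}V_T(x)/\sqrt T
$$

is concave and nonnegative. It is bounded by Theorem 2.

**Lemma 4.** Let $H\succ0$ and $0<k<\kappa_N(H)$. There is a bounded random vector $\Delta$ of mean zero such that

$$
v_0(x)\ge\frac\delta2\Big(k+\mathbb E\|\Delta\|_{H^{-1}}^2\Big)+\sqrt{1-\delta}\ \mathbb Ev_0(x+\sqrt\delta\,\Delta) \tag{8}
$$

whenever $0<\delta<1$ and the support of $x+\sqrt\delta\,\Delta$ lies in $\operatorname{int}\Omega$.

*Proof.* Apply Lemma 3 with some $k_1\in(k,\kappa_N(H))$. Use coordinates in which $\Gamma=\operatorname{diag}(b_1,\dots,b_d)$, and put $b=\sum_ib_i$.

Let $\xi$ have independent coordinates with a smooth, even, compactly supported density of variance one and Fisher information $I_0$. Smooth truncations of the Gaussian density make $I_0$ arbitrarily close to one, so we can require $(I_0-1)b\le k_1-k$. Set

$$
\Delta=H^{1/2}\Gamma^{1/2}\xi,\qquad\zeta=\sqrt\delta\,\Gamma^{1/2}\xi,\qquad c=x+H^{1/2}\zeta .
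$$

Then $c=x+\sqrt\delta\,\Delta$ and $\mathbb E\|\Delta\|_{H^{-1}}^2=b$.

*Step 1: the first phase.* Fix $r\in(0,1)$ and let $n=\lfloor\delta T\rfloor$. For $t\le(1-r)n$, put

$$
p_t=1-\frac tn,\qquad a_t=\frac1{\delta p_t\sqrt T}.
$$

Given $\zeta$, draw $\mathbf g_t$ independently over time from the law

$$
P_{\mathbf g}\big(1-a_t\langle\Gamma^+\zeta,\psi(\mathbf g)\rangle\big),
$$

where $\Gamma^+$ is the pseudoinverse. Give node $j$ the cost

$$
f_t^j(y)=\langle g_t^j,y\rangle+\frac{a_t}{2N}\|y-x\|_{H^{-1}}^2 .
$$

The other costs up to round $n$ are zero. Since $\max_ta_t\to0$ and $P$ is supported in $(\operatorname{int}K)^N$, for large $T$ the laws are probability distributions and Assumption 2 holds.

*Step 2: the continuation.* Given $\zeta$, and independently of the first phase, draw the last $T-n$ rounds and the comparator $u$ from a prior with mean $c$ and value at least $V_{T-n}(c)-1$. This choice can be made measurably. Indeed, $V_{T-n}$ is uniformly continuous near the support of $c$, so we may round $c$ to a fine finite grid and use one nearly optimal prior for each grid point.

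Conditional on the first phase, any algorithm continues as a locally private algorithm. The last $T-n$ rounds thus contribute at least $\mathbb EV_{T-n}(c)-1$.

For $t\le(1-r)n$, we have $\mathbb E[H^{1/2}\bar g_t\mid\zeta]=-a_t\zeta$. The total gradient at $y$ therefore has conditional mean $a_tH^{-1}(y-c)$. Also, $u$ has conditional mean $c$ given the whole first phase. Hence round $t$ contributes exactly

$$
a_t\,\mathbb E\|z_t-\zeta\|^2,\qquad\text{where } z_t=H^{-1/2}(x_t^1-x). \tag{9}
$$

*Step 3: the estimation error.* Let $\mathbb E_0$ refer to $\zeta=0$, and put $m_s=\mathbb E_0[\psi(\mathbf g_s)\mid Q_{<s+1}]$. Given $Q_{<s}$, the reports of round $s$ come from independent private channels applied to the $g_s^j$. By (6),

$$
\mathbb E_0\big[\|m_s\|^2\mid Q_{<s}\big]\le2b-k_1 .
$$

The likelihood of $Q_{<t}$ relative to $\zeta=0$ is

$$
\prod_{s<t}\big(1-a_s\langle\Gamma^+\zeta,m_s\rangle\big).
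$$

Each factor is $1+o(1)$ uniformly. Given $\zeta$, the logarithmic derivatives of the factors are martingale differences. For $b_i>0$, the derivative in $\zeta_i$ of the joint log density of $(\zeta,Q_{<t})$ therefore has second moment

$$
F_{t,i}=\frac{I_0}{\delta b_i}+\frac1{b_i^2}\sum_{s<t}a_s^2J_{s,i},
\qquad J_{s,i}\ge0,\quad\sum_iJ_{s,i}\le(1+o(1))(2b-k_1).
$$

By integration by parts, the product of this derivative with $z_{t,i}-\zeta_i$ has mean one. The Cauchy–Schwarz inequality gives the van Trees bound

$$
\mathbb E(z_{t,i}-\zeta_i)^2\ge\frac1{F_{t,i}}\ge2\delta b_ip_t-(\delta b_ip_t)^2F_{t,i},
$$

where the last step uses $1/F\ge2y-y^2F$. Comparison with an integral gives $\sum_{s<t}a_s^2\le(1-p_t)/(\delta p_t)$. Summing over $i$, we find that (9) is at least

$$
T^{-1/2}\big[2b-I_0bp_t-(2b-k_1)(1-p_t)-o(1)\big],
$$

uniformly over $t$ and over algorithms.

*Step 4: the limit.* Sum over the first phase, divide by $\sqrt T$, and let $T\to\infty$ and then $r\to0$. The resulting contribution is

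$$
\delta\int_0^1\big[2b-I_0bp-(2b-k_1)(1-p)\big]\,dp=\frac\delta2\big(k_1+(2-I_0)b\big)\ge\frac\delta2(k+b).
$$

By Fatou's lemma, the continuation contributes at least $\sqrt{1-\delta}\,\mathbb Ev_0(c)$. This proves (8). ∎

**Theorem 3.** For every network, every $\epsilon\in(0,\infty]$ and every $\beta>0$,

$$
\liminf_{T\to\infty}R_T^*/\sqrt T\ge W_N ,
$$

even if the costs are restricted to convex quadratics. On the complete graph,

$$
\lim_{T\to\infty}R_T^*/\sqrt T=W_N .
$$

*Proof.* Translate so that $0\in\operatorname{int}\Omega$, and fix $\rho\in(0,1)$. Convolve $v_0$ with a smooth probability density of sufficiently small support. This gives a smooth concave function $\tilde v$ near $(1-\rho)\Omega$, with $\tilde v\le\sup v_0$. Since $\Delta$ does not depend on $x$, inequality (8) holds for $\tilde v$ on $(1-\rho)\Omega$ for all small $\delta$.

Fix $x\in(1-\rho)\Omega$, and take $H=(\rho I-\nabla^2\tilde v(x))^{-1}$ and $0<k<\kappa_N(H)$. Expanding (8) to first order in $\delta$ gives

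$$
\tilde v(x)\ge k+\mathbb E\,\Delta^T\big(H^{-1}+\nabla^2\tilde v(x)\big)\Delta\ge k .
$$

Thus $\kappa_N(H)\le\tilde v(x)$. Let $R=\max_\Omega\|x\|$. The function $\hat v(x)=\tilde v(x)+\rho(R^2-\|x\|^2)/2$ then satisfies (1) on $(1-\rho)\Omega$. By homogeneity, $\hat v((1-\rho)x)/(1-\rho)$ is admissible on $\Omega$. Hence

$$
W_N\le\frac{\sup v_0+\rho R^2/2}{1-\rho}.
$$

Let $\rho\to0$ and use $V_T\le R_T^*$. For the complete graph, combine this with (5) at $\tau=1$. ∎

**Remark 3.** The limit does not depend on $\beta$. The proof uses the first-order regret in an essential way, through identity (9), and gives no lower bound for regret in function values. If nodes may also consult their own costs when deciding, then giving node 1 zero costs yields the lower bound $W_{N-1}$ for $N\ge2$.

The order of the delay term in (5) is necessary. The proof is the usual blocking argument, as in [11].

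**Theorem 4.** For $N\ge2$ and $B\ge1$, there is a $B$-strongly connected network on which

$$
\liminf_{T\to\infty}R_T^*/\sqrt T\ge\max\big\{W_N,\ \tfrac14N\sqrt{NB}\,W_\circ\big\}.
$$

This matches (5), with $\tau=NB$, up to a universal factor.

*Proof.* Use the undirected path $1,\dots,N$, with its edges present exactly in the rounds divisible by $B$. Divide time into blocks of length $\ell=B\lfloor N/2\rfloor\ge NB/3$. In the $k$th complete block, give all nodes $j>N/2$ the same cost $f_k$. All other costs are zero.

No information about $f_k$ reaches node 1 before its last decision in that block. A single nonprivate learner can therefore simulate node 1 and play its decision from a uniformly random round of the block. The regret of node 1 is $\lceil N/2\rceil\ell$ times the regret of this learner over $\lfloor T/\ell\rfloor$ rounds. Theorem 3 with $N=1$ and $\epsilon=\infty$ gives the second term, and Theorem 3 itself gives the first. ∎

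## 5. Examples

In this section $\epsilon<\infty$, and $\eta$ is the diameter of $\Omega$.

**Lemma 5.**

1. $\max\{\sqrt N\,W_1,\ NW_\circ\}\le W_N\le\sqrt N\,W_1+NW_\circ$.
2. $W_\circ\le\varrho W_1$.
3. If $u_1,\dots,u_d$ are nonzero and $H$-orthogonal, and every sum $\sum_i\pm u_i$ lies in $K$, then $\sqrt{\kappa_1(H)}\ge\sum_i\|u_i\|_H/\sinh(\epsilon/2)$.

*Proof.* (1) Adding independent single-node estimates gives $\kappa_N\le N\kappa_1+N^2\kappa_\circ$. Jensen's inequality gives $\kappa_N\ge N^2\kappa_\circ$.

Next, apply Lemma 3 for one node with $k<\kappa_1(H)$. Draw the $g^j$ independently from $P$, and put $\bar\psi=\sum_j\psi(g^j)$. Consider any unbiased protocol, and let $O$ consist of its coin and outputs. Given the coin, the posterior means of the $\psi(g^j)$ are independent and centered. Thus

$$
\mathbb E\|Y\|_H^2\ge2\,\mathbb E\langle\bar\psi,H^{1/2}Y\rangle-\mathbb E\|\mathbb E[\bar\psi\mid O]\|^2\ge Nk .
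$$

So $\kappa_N\ge N\kappa_1$, and Lemma 1 gives the claim.

(2) The output probabilities $q,q'$ at the inputs $g,-g$ satisfy $|q-q'|\le\varrho(q+q')$. Unbiasedness gives $2\|g\|_H\le\varrho\,(\mathbb E\|Y(g)\|_H+\mathbb E\|Y(-g)\|_H)$. Hence $\kappa_\circ\le\varrho^2\kappa_1$.

(3) Let $g=\sum_i\sigma_iu_i$ with independent uniform signs. For each output, the likelihood ratio as a function of $\sigma$ has mean one and values in some interval $[m,e^\epsilon m]$. Its variance is at most $(e^\epsilon m-1)(1-m)\le\sinh^2(\epsilon/2)$. Bessel's inequality gives $\|\mathbb E[\sigma\mid O]\|\le\sinh(\epsilon/2)$. Therefore

$$
\sum_i\|u_i\|_H=\mathbb E\sum_i\sigma_i\frac{\langle u_i,HY\rangle}{\|u_i\|_H}\le\sinh(\epsilon/2)\,\mathbb E\|Y\|_H .\qquad∎
$$

Parts 1 and 2 give $NW_\circ\le\sqrt N\varrho\,W_N$. So on any fixed network of finite flooding time, the ratio of the bounds in Theorems 2 and 3 tends to one as $\epsilon\to0$.

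Let $w(\Omega)=\mathbb E\max_{x\in\Omega}\langle Z,x\rangle$, with $Z$ standard Gaussian, be the Gaussian width.

**Proposition 1.** We have $W[\operatorname{tr}]=w(\Omega)$. If $K$ is the Euclidean ball of radius $\theta$, then

$$
\frac{\theta\,w(\Omega)}{\sinh(\epsilon/2)}\le W_1\le\frac{\sqrt2\,\theta\,w(\Omega)}{\tanh(\epsilon/2)} .
$$

*Proof.* Let $v$ be admissible for the trace, and let $S_T$ be a sum of $T$ independent uniform sign vectors. Summing (4) gives $\mathbb E\max_\Omega\langle S_T,x\rangle\le\sqrt{T+1}\max_\Omega v+O(\log(T+1))$. The central limit theorem yields $w(\Omega)\le\max_\Omega v$.

For the converse we use Gaussian smoothing, as in [18]. Let $h$ be the support function of a convex body $\Omega'$ containing $\Omega$ in its interior, and put $\Psi(y)=\mathbb Eh(y+Z)$. This function is smooth with positive definite Hessian, and $h\le\Psi\le h+w(\Omega')$. So $\nabla\Psi$ is a diffeomorphism onto $\operatorname{int}\Omega'$. Let $-v$ be the convex conjugate of $\Psi$. At $x=\nabla\Psi(y)$, homogeneity of $h$ and Gaussian integration by parts give

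$$
v(x)=\Psi(y)-\langle y,x\rangle=\mathbb E\langle Z,\nabla h(y+Z)\rangle=\operatorname{tr}\nabla^2\Psi(y)=\operatorname{tr}H_v(x).
$$

Also $v\le\Psi(0)=w(\Omega')$. Shrinking $\Omega'$ to $\Omega$ proves the first claim.

Now let $H$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$. Lemma 5(3) with $u_i=\theta\sqrt{\lambda_i/\operatorname{tr}H}\,e_i$ gives $\kappa_1(H)\ge\theta^2\operatorname{tr}H/\sinh^2(\epsilon/2)$.

For a uniform sign vector $\sigma$, Khintchine's inequality with its sharp constant [19] states that $\mathbb E|\langle\sigma,y\rangle|\ge\|y\|/\sqrt2$. By comparison of support functions, every $g\in K$ equals $\sqrt2\theta\,\mathbb E[\chi_g(\sigma)\sigma]$ for an odd function $\chi_g$ with $|\chi_g|\le1$. Take the one of least Euclidean norm, and output $\sqrt2\theta\sigma/\varrho$ with probability $2^{-d}(1+\varrho\chi_g(\sigma))$. This protocol is private and unbiased, and its second moment is $2\theta^2\operatorname{tr}H/\varrho^2$. Lemma 1 completes the proof. ∎

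**Proposition 2.** If $d=1$ and $K=[-\theta,\theta]$, then on the complete graph

$$
\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=\frac{\theta\eta}{\sqrt{2\pi}}\sqrt{N^2+\frac N{\sinh^2(\epsilon/2)}} .
$$

*Proof.* Let node $j$ report a sign $o^j$ of mean $\varrho g^j/\theta$. The estimate $\theta\sum_jo^j/\varrho$ is unbiased. Its largest second moment is $\theta^2(N^2+N/\sinh^2(\epsilon/2))$, attained when all $g^j=\theta$.

Conversely, restrict any protocol to the inputs $\pm\theta$. A private channel with output laws $q_\pm$ can be simulated from $o^j$ by sampling from $(e^\epsilon q_\pm-q_\mp)/(e^\epsilon-1)$. The conditional mean of an unbiased estimate given the signs is again unbiased. It must equal $\theta\sum_jo^j/\varrho$, because the transition matrix from inputs to signs is invertible. By Jensen's inequality, the estimate above is optimal. Apply Lemma 1, Theorem 3 and $W[\operatorname{tr}]=w(\Omega)=\eta/\sqrt{2\pi}$. ∎

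**Proposition 3.** If $\Omega=\{x\ge0:\sum_ix_i\le1\}$ and $K=[-1,1]^d$, then

$$
\frac{\sqrt d}{8\sinh(\epsilon/2)}\le W_1\le\frac{2\sqrt d}{\tanh(\epsilon/2)} .
$$

*Proof.* For diagonal $H$, choose coordinate $i$ with probability proportional to $\sqrt{H_{ii}}$, report a sign of mean $\varrho g_i$, and rescale. This gives $\kappa_1(H)\le\varrho^{-2}(\sum_i\sqrt{H_{ii}})^2$.

Take the square-root potential used for bandits [20], $v(x)=a\sum_i\sqrt{x_i+r}$ with $r>0$. Then $H_v=(4/a)\operatorname{diag}((x_i+r)^{3/2})$. By Cauchy–Schwarz, $v$ is admissible when $a=2\sqrt{1+dr}/\varrho$. Letting $r\to0$ gives the upper bound.

For the lower bound, let $v$ be admissible with maximum $V$. Put $t_i=\sqrt{dx_i(1-dx_i)}$ and $a=4V/d$, and minimize $v-a\sum_it_i$ over $[0,1/d]^d\subset\Omega$. The minimum is interior, since $t_i$ has infinite slope at the endpoints. The value at the center is at most $-V$, so $\sum_it_i\ge d/4$ at the minimum.

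The second-order condition there gives $H_v\succeq\operatorname{diag}(4t_i^3/(ad^2))$. By Lemma 5(3) and Jensen's inequality,

$$
V\ge\kappa_1(H_v)\ge\frac{4\big(\sum_it_i^{3/2}\big)^2}{ad^2\sinh^2(\epsilon/2)}\ge\frac d{64V\sinh^2(\epsilon/2)} .\qquad∎
$$

**Remark 4.** In this geometry, the entropy suggested in [1, Remark 2] does not give the optimal order in (1). Suppose that $v=b-a\sum_ix_i\log x_i$ satisfies (1) for $\kappa_1$ in the interior of $\Omega$. Positivity near a vertex forces $b\ge0$. Near the uniform vector, this gives $\max v\ge a\log d$, while Lemma 5(3) gives $\max v\ge d/(a\sinh^2(\epsilon/2))$. Hence $\max v\ge\sqrt{d\log d}/\sinh(\epsilon/2)$.

Finally, consider the algorithm of [1], with gradient bound $\theta$ and an $\omega$-strongly convex mirror map. Node $j$ broadcasts $x_t^j$ plus independent Laplace noise of scale $\sigma_t=2\sqrt d\,\alpha_t\theta/(\omega\epsilon)$ in each coordinate. It then takes a mirror step of size $\alpha_t$ from a weighted average of the broadcasts.

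**Proposition 4.** Let $n=N-1\ge1$ and $T\ge d/(4n\epsilon^2)$. For any mirror map, any weights, and any step sizes with $\alpha_t\le2\alpha_{t+1}$, there are linear costs on which this algorithm has

$$
R_T^1\ge\frac{\theta\eta\sqrt{dnT}}{8\epsilon}.
$$

*Proof.* Let $e$ be the unit direction of a diameter of $\Omega$, and put $a=\theta\sqrt d/(2\epsilon\sqrt{nT})\le\theta$. Give node 1 zero costs. Give all other nodes the cost $\pm a\langle e,x\rangle$, with one sign throughout.

Given the earlier broadcasts, the two possible values of $x_{t+1}^j$ differ by at most $2a\alpha_t/\omega$. Shifting Laplace noise of scale $\sigma$ by a vector $h$ gives relative entropy at most $\|h\|^2/(2\sigma^2)$. So the two laws of all broadcasts have relative entropy at most $2nTa^2\epsilon^2/(d\theta^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The decisions of node 1 are functions of the broadcasts. Its two regrets therefore sum to at least $naT\eta/2$, which proves the claim. ∎

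On the simplex with Euclidean gradient bounds, $d\ge2$ and $\epsilon\le N^{-1/2}$, Lemma 5 and Proposition 1 give $W_N=O(\theta\sqrt{N\log d}/\epsilon)$. On the complete graph, the algorithm of [1] thus loses a factor of order at least $\sqrt{d/\log d}$, whichever mirror map it uses.

## 6. Conclusion

Under local privacy, inequality (1) determines the asymptotic minimax first-order regret on the complete graph. Each of its solutions gives a mirror descent algorithm, and the smoothed value of the problem gives a solution. For the worst $B$-strongly connected networks, the coefficient is determined up to a universal factor. The exact constant for a given sparse network and the rate of convergence to the limit remain open.

## References

[1] Y. Zhou, T. Li, Privacy-preserving distributed online mirror descent for nonconvex optimization, arXiv:2501.04222, 2025.

[2] K. Lu, L. Wang, Online distributed optimization with nonconvex objective functions: Sublinearity of first-order optimality condition-based regret, IEEE Trans. Automat. Control 67 (2022).

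[3] N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, NIPS, 2011.

[4] K. Gatmiry, J. Schneider, S. Jegelka, Computing optimal regularizers for online linear optimization, arXiv preprint, 2024.

[5] T. Cover, Behavior of sequential predictors of binary sequences, Fourth Prague Conference on Information Theory, 1965.

[6] N. Drenska, R. Kohn, Prediction with expert advice: A PDE perspective, J. Nonlinear Sci. 30 (2020).

[7] J. Duchi, M. Jordan, M. Wainwright, Privacy aware learning, J. ACM 61 (2014).

[8] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi, Information-constrained optimization: Can adaptive processing of gradients help?, NeurIPS, 2021.

[9] H. Asi, V. Feldman, K. Talwar, Optimal algorithms for mean estimation under local differential privacy, ICML, 2022.

[10] K. Talwar, A. Thakurta, L. Zhang, Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry, arXiv:1411.5417, 2014.

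[11] Y. Wan, T. Wei, M. Song, L. Zhang, Nearly optimal regret for decentralized online convex optimization, COLT, 2024.

[12] S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang, Optimal regret for communication-efficient decentralized online learning, arXiv:2610.38334, 2026.

[13] T. Lattimore, C. Szepesvári, Exploration by optimisation in partial monitoring, COLT, 2020.

[14] J.-F. Mertens, S. Zamir, The normal distribution and repeated games, Internat. J. Game Theory 5 (1976).

[15] B. De Meyer, Repeated games and partial differential equations, Math. Oper. Res. 21 (1996).

[16] A. Kyle, Continuous auctions and insider trading, Econometrica 53 (1985).

[17] R. Gill, B. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

[18] J. Abernethy, C. Lee, A. Sinha, A. Tewari, Online linear optimization via smoothing, COLT, 2014.

[19] S. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976).

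[20] J.-Y. Audibert, S. Bubeck, Minimax policies for adversarial and stochastic bandits, COLT, 2009.
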